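# Recognizing and identifying read-twice formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider read-twice formulas, in which each variable may occur two times. A monotone μ-formula, in which each variable occurs once, can be reconstructed in polynomial time from membership queries. We show that a second occurrence moves the reconstruction problem to the second level of the polynomial hierarchy. Given the list of all minimal implicants of a monotone function, it is $\Sigma_2^p$-complete to decide whether the function has a read-twice formula, whether or not negations are allowed. The same holds for monotone read-$k$ formulas for every fixed $k \ge 2$, which answers a question of Golumbic, Mintz and Rotics.

The reduction also shows that boolean formula minimization is $\Sigma_2^p$-complete under many-one reductions, even when the input is a monotone formula in disjunctive normal form. Buchfuhrer and Umans proved completeness under Turing reductions, for general inputs.

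Finally, unless the polynomial hierarchy collapses, no polynomial time algorithm exactly identifies read-twice formulas, even using membership, equivalence, subset and superset queries together with all three of Valiant's oracles.

## 1 Definitions

### 1.1 Vectors and formulas

We identify a boolean vector with the set of variables to which it assigns 1. A variable is *sensitive* for a function at $x$ if changing its value in $x$ changes the value of the function.

A *formula* is a constant, or a binary tree whose internal vertices are labelled AND or OR and whose leaves are labelled by literals. Its *size* is its number of leaves. A *leaf of* $X$ is a leaf labelled $X$ or $\neg X$, and it is *positive* in the first case. Gates of larger fan-in, internal negations and constant leaves can all be eliminated without increasing the number of leaves of any variable.

A formula is *monotone* if all its leaves are positive, and *read-$k$* if every variable has at most $k$ leaves. A *μ-formula* is a read-once formula. The *minimal implicants* of a monotone function are the minimal sets on which it is 1. A *monotone DNF formula* is a disjunction of conjunctions of variables.

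### 1.2 Witnesses

Descend from the root of a non-constant formula, entering both children of each AND vertex and exactly one child of each OR vertex. The set of leaves reached is a *positive witness*. A *negative witness* is defined with AND and OR exchanged. These are the minimal witnesses of Angluin [2]. They are sets of leaves, so they distinguish between the occurrences of a variable.

A *witness at* $x$ is a positive witness whose leaves are all true at $x$, or a negative witness whose leaves are all false at $x$. The following facts are standard.

**Lemma 1** *Let $F$ be a non-constant formula.*

1. *There is a positive witness at $x$ if and only if $F(x)=1$, and a negative witness at $x$ if and only if $F(x)=0$.*
2. *A positive witness and a negative witness have exactly one leaf in common.*
3. *If $X$ is sensitive at $x$, then every witness at $x$ contains a leaf of $X$. This leaf is positive if the value of $X$ at $x$ equals $F(x)$.*
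4. *The lowest common ancestor of two leaves of a positive witness is labelled AND, and that of two leaves of a negative witness is labelled OR. Every leaf belongs to some negative witness.*

*Proof.* Part 1 follows by induction on the tree. For part 2, at a vertex visited by both descents, one descent enters both children and the other enters exactly one. Hence the vertices visited by both form a single path to a leaf. For part 3, a witness with no leaf of $X$ would still be a witness after $X$ is changed, and every leaf of a witness at $x$ has the value $F(x)$. Part 4 is immediate from the definition. Q.E.D.

### 1.3 Identification using queries

Let $f$ be the unknown function. A *membership query* asks for $f(x)$. An *equivalence*, *subset* or *superset query* asks whether a given function $h$ satisfies $h=f$, $h\le f$ or $h\ge f$, respectively, and a negative reply includes a counterexample. We allow $h$ to be given by any circuit.

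We also allow the three oracles of Valiant [18], as described in [2].

- The *necessity* oracle tells whether a set of literals implies $f$.
- The *relevant possibility* oracle tells whether a set of literals is contained in a minimal implicant.
- The *relevant accompaniment* oracle takes two sets of variables and tells whether every minimal implicant meeting the first also meets the second.

An algorithm *exactly identifies* a class of formulas if, for every target in the class, it outputs an equivalent formula of the class. It *pac-identifies* the class if, given $\epsilon$, $\delta$ and labelled examples from an arbitrary distribution, it outputs with probability at least $1-\delta$ a formula of the class with error at most $\epsilon$. Polynomial time means polynomial in the number of variables and, in the second case, in $1/\epsilon$ and $1/\delta$.

### 1.4 Decision problems

In each of the following problems, $f$ is given as a monotone DNF formula.

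- READ-TWICE: does $f$ have a read-twice formula?
- MONOTONE READ-$k$, for fixed $k$: does $f$ have a monotone read-$k$ formula?
- FORMULA SIZE: given also an integer $S$, does $f$ have a formula of size at most $S$?
- MONOTONE FORMULA SIZE: the same question for monotone formulas.

All four are in $\Sigma_2^p$, since one can guess a formula of polynomial size and check it on every vector. Hardness is under polynomial time many-one reductions unless we say otherwise.

## 2 Previous results on formulas with few occurrences

Valiant [18] identified μ-formulas using the three oracles above. Angluin [2] showed that membership queries suffice in the monotone case. For the general case she asked whether equivalence and membership queries suffice, and whether subset and superset queries do. Both answers are yes, by the work of Angluin, Hellerstein and Karpinski [3].

With three occurrences, even prediction with membership queries is hard under cryptographic assumptions [4]. With two, there is an exact identification algorithm for formulas in disjunctive normal form [14].

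Identification is closely tied to recognition, and Aizenstein, Hegedüs, Hellerstein and Pitt [1] used hard recognition problems to obtain hardness results for query learning. Functions with μ-formulas can be recognized from a monotone DNF formula in polynomial time. Golumbic, Mintz and Rotics [8] asked whether MONOTONE READ-$k$ is solvable in polynomial time for fixed $k\ge2$. Elbassioni, Makino and Rauf [7] gave a partial answer: the case $k=2$ is NP-hard when the input is an arbitrary monotone formula. For that form of input, even the case $k=1$ is coNP-complete [7, 12].

Formula minimization is the problem that led Meyer and Stockmeyer [13] to define the polynomial hierarchy. Umans [17] proved it $\Sigma_2^p$-complete when both input and output are in disjunctive normal form. Buchfuhrer and Umans [6] proved the unrestricted problem complete under Turing reductions, and left open whether there is a many-one reduction. We know of no earlier one.

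Our main results are Theorems 9 and 11, which show that all the problems of Section 1.4 are $\Sigma_2^p$-complete for $k\ge 2$. Section 8 gives the consequences for learning.

Several ideas in the proofs come from earlier work. Lemma 1(2) is one direction of the characterization of read-once functions by Gurvich [9] and by Karchmer et al. [11]. We use one monotone μ-formula to absorb the unwanted implicants of another, as in the coNP-hardness proofs of Boros et al. [5] and Kozachinskiy [12]. Pitt and Valiant [15] and Ilango [10] obtained hardness from the rigidity of read-once formulas that agree with a partial function. The passage from a hard consistency problem to pac-identification is also from [15].

## 3 The selection problem

We reduce from the following problem. An instance has boolean variables $w_1,\dots,w_p$ and disjoint nonempty sets $K_1,\dots,K_s$ of *options*, where $s\ge1$. Certain pairs of options from different sets are *incompatible*. Each option *requires* a consistent, possibly empty, set of literals over the $w_t$.

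A *selection* consists of one option from each $K_j$, no two of them incompatible. An assignment $w$ *admits* a selection if it satisfies every literal required by the selected options. The instance is *positive* if some assignment admits no selection.

**Lemma 2** *Deciding whether an instance is positive is $\Sigma_2^p$-hard. It is NP-hard when $s=1$.*

*Proof.* Given a 3-CNF formula $\varphi(w,w')$, it is $\Sigma_2^p$-complete to decide whether there is a $w$ for which $\varphi(w,\cdot)$ is unsatisfiable [16, 19]. Let $K_j$ consist of the literal occurrences in clause $j$. An occurrence of $w_t$ or $\neg w_t$ requires that literal, and the other occurrences require nothing. Occurrences of complementary literals over $w'$ in different clauses are incompatible. Then $w$ admits a selection exactly when $\varphi(w,\cdot)$ is satisfiable.

For the second claim, take a CNF formula $\psi(w)$ without tautological clauses. Let $K_1$ be its set of clauses, and let each clause require the negations of its literals. Then $w$ admits no selection exactly when it satisfies $\psi$. Q.E.D.

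Fix an instance of the selection problem for Sections 4–6.

## 4 The target function

We construct a monotone function with few minimal implicants. Its read-twice formulas will have to contain a μ-formula that accepts a short list of sets, called records.

The records leave this μ-formula one essential choice for each $w_t$: it may test the rows or the columns of a $3\times3$ grid, but not both. They also force it to accept a vector for every selection admitted by these choices. The target is 0 on all such vectors, so the choices must admit no selection.

### 4.1 Elements and conflicts

The *elements* of the construction are *cells*, arranged in grids, and *values*, arranged in groups.

For each $w_t$ there is a $3\times3$ grid of cells. A *line* is a row or column of a grid. A *diagonal* is a set of three cells of a grid, one in each row and one in each column. In each grid fix two disjoint diagonals $\Delta_1$ and $\Delta_2$. The *line of the literal* $w_t$ is the first row of grid $t$, and the line of $\neg w_t$ is its first column.

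For each $K_j$ there are two *data groups* $D_{j,1}$ and $D_{j,2}$. Each contains its own copy of every option in $K_j$, and these copies are called *proper* values. Each also contains two further values of its own, an $\alpha$-value and a $\beta$-value. Let $E_\alpha$ and $E_\beta$ be the sets of all $\alpha$-values and all $\beta$-values.

A *pattern* consists of one value from each data group and one diagonal from each grid. For $h=1,2$, *base pattern* $h$ consists of $E_\alpha$ and the diagonal $\Delta_h$ in every grid. Let $d_1,\dots,d_m$ list the two base patterns, together with every pattern obtained from base pattern $h$ (for $h=1,2$) by one of these changes:

- changing the value in a single group $D_{j,h}$;
- changing the diagonal in a single grid.

Thus $m$ is linear in the size of the instance, and each $d_i$ has at most one proper value. Write $c(d_i)$ for the set of cells of $d_i$ and $v(d_i)$ for its set of values.

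There are two more groups,

$$L=\{l_0,l_1,\dots,l_m\},\qquad R=\{r_0,r_1,\dots,r_m\}.$$

The following pairs of elements *conflict*, and no others do.

1. Two distinct values in the same group.
2. Copies of two incompatible options, or copies of two distinct options from the same $K_j$.
3. The copy in $D_{j,h}$ of an option that requires a literal $\ell$ of $w_t$, and any cell of grid $t$ lying outside both $\Delta_h$ and the line of $\ell$.
4. The values $l_i$ and $r_{i'}$, for $i,i'\ge1$ and $i\ne i'$.
5. For $i\ge1$, the value $l_i$ and any cell or data value outside $d_i\cup E_\beta$. Likewise $r_i$ and any cell or data value outside $d_i\cup E_\alpha$.
6. The value $l_0$ and any $\beta$-value. Likewise $r_0$ and any $\alpha$-value.

Two cells never conflict. Every element conflicts with something: a value by rule 1, and a cell by rule 5, since it is missing from one of the base patterns. Each $d_i$ is conflict-free, because a proper value of $D_{j,h}$ appears in it only together with the diagonals $\Delta_h$.

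### 4.2 Records

A *record* is a conflict-free set consisting of a pattern, one value of $L$ and one value of $R$, where the last two are not the pair $l_0,r_0$.

**Lemma 3** *For each $i=1,\dots,m$, the sets*

$$A_i=\{l_i,r_i\}\cup d_i,\qquad B_i=\{l_i,r_0\}\cup E_\beta\cup c(d_i),\qquad C_i=\{l_0,r_i\}\cup E_\alpha\cup c(d_i)$$

*are records. Every element and every diagonal is contained in a record. There are at most $5m$ records, and they can be listed in polynomial time.*

*Proof.* The first assertion is checked directly against rules 1–6. The second follows because every data value and every diagonal appears in some $d_i$.

By rule 4, a record contains one of the pairs $\{l_i,r_i\}$, $\{l_i,r_0\}$, $\{l_0,r_i\}$ with $i\ge1$. By rule 5 its set of cells is $c(d_i)$. With the first pair, rule 5 forces its data values to be $v(d_i)$. With the second, rules 5 and 6 force each data value to be a $\beta$-value or the proper value of $d_i$, which leaves at most two possibilities. The third pair is symmetric. Q.E.D.

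Although the records are few, they leave very few ways to meet each record exactly once.

**Lemma 4** *Let $q$ assign a nonnegative integer weight to each element, so that every record has total weight 1. Then $q$ is the indicator function of a group or of a line.*

*Proof.* Expanding $q(B_i)+q(C_i)-q(A_i)=1$ gives

$$q(c(d_i))-q(v(d_i))=1-q(l_0)-q(r_0)-q(E_\alpha)-q(E_\beta).$$

The right side does not depend on $i$. Comparing each base pattern with the patterns obtained from it, we find that $q$ is constant on each data group, and that all diagonals of a given grid have the same weight.

In particular $q(v(d_i))=q(E_\alpha)=q(E_\beta)$. Comparing $A_i$ with $C_i$ now gives $q(l_i)=q(l_0)$, and comparing $A_i$ with $B_i$ gives $q(r_i)=q(r_0)$.

Thus each group and each grid contributes a fixed nonnegative integer to the weight of every record. Exactly one of them contributes 1, and $q$ vanishes on all the others. If that one is a group, we are done.

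Suppose it is a grid. Then $q$ is the indicator of a set of cells that meets every diagonal of the grid exactly once. Two cells in different rows and different columns lie on a common diagonal, so any two cells of the set share a line. Hence the set is contained in a single line. If it omitted a cell of that line, it would miss the diagonals through that cell. So it is the whole line. Q.E.D.

### 4.3 The variables and the implicants

Each element has a *block* of variables. The block of a cell $c$ is a single variable $X_c$. The block of a value $e$ has one variable $X_{e,e'}$ for each element $e'$ that conflicts with $e$. The blocks are disjoint and nonempty. Call these the *core variables*, and let $N$ be their number. For a set $E$ of elements, $V(E)$ denotes the union of their blocks.

Each conflict gives an *edge* between two core variables. The edge is $\{X_{e,e'},X_{e',e}\}$ for two values, and $\{X_{e,c},X_c\}$ for a value and a cell. Thus $V(E)$ contains no edge exactly when $E$ is conflict-free.

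The edges form disjoint stars that cover the core variables. So "$x$ contains an edge" is computed by a monotone μ-formula $H$ of size $N$. It is the disjunction of the formulas $X_{e,e'}\wedge X_{e',e}$, one for each conflicting pair of values, and the formulas $X_c\wedge\bigvee_e X_{e,c}$, one for each cell.

Add one variable $Y$ and a set $Z$ of $2N+5m+1$ new variables. The target $f$ is the monotone function whose minimal implicants are

1. the edges,
2. the sets $\{Y,z\}$ for $z\in Z$, and
3. the sets $Z\cup V(a)$, where $a$ is a record.

None of these sets contains another, and the list can be produced in polynomial time. Let

$$S=2N+2|Z|+1.$$

**Lemma 5** *If the instance is positive, then $f$ has a monotone read-twice formula of size $S$.*

*Proof.* Let $w$ admit no selection. If $w_t=1$, let $\Gamma_t$ be the conjunction, over the three columns of grid $t$, of the disjunction of the variables in that column. If $w_t=0$, define $\Gamma_t$ in the same way using rows. Let

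$$g_w=\Big(\bigwedge_{\text{groups }D}\ \bigvee_{e\in D}\ \bigwedge V(\{e\})\Big)\wedge\bigwedge_t\Gamma_t,$$

$$F=H\vee\Big(Y\wedge\bigvee Z\Big)\vee\Big(g_w\wedge\bigwedge Z\Big).$$

Each core variable occurs once in $g_w$, so $F$ is monotone and read-twice, and has size $S$. A diagonal meets every row and every column of its grid. Hence $g_w(V(a))=1$ for every record $a$, and $F\ge f$.

For the reverse inequality, let $x$ satisfy $g_w$ and contain no edge. It suffices to show that $x$ contains $V(a)$ for some record $a$. Choose from each group a value whose block lies in $x$, and add all the cells whose variables lie in $x$. The resulting set $E$ is conflict-free.

Suppose $E$ contains $l_i$ or $r_i$ for some $i\ge1$. By rule 5, its cells in each grid lie in one diagonal. Since $\Gamma_t$ is true, they fill that diagonal. So $E$ is a record, as required.

Otherwise $E$ contains $l_0$ and $r_0$. By rule 6 all its data values are proper, and by rule 2 they are the two copies of the options of one selection. Let $\ell$ be a literal of $w_t$ required by one of these options. Apply rule 3 to both copies. Since $\Delta_1$ and $\Delta_2$ are disjoint, the cells of $E$ in grid $t$ all lie in the line of $\ell$.

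Cells from a single row can satisfy $\Gamma_t$ only if $w_t=1$, and cells from a single column only if $w_t=0$. Hence $w$ satisfies $\ell$. So $w$ admits the selection, a contradiction. Q.E.D.

### 4.4 Test vectors

For a selection $\sigma$, let $E(\sigma)$ consist of $l_0$, $r_0$, both copies of each option of $\sigma$, and all cells that conflict with none of these values. This set is conflict-free and contains no record. Therefore

$$f(Z\cup V(E(\sigma)))=0.$$

The *test vectors* are the vectors $Z\cup V(E(\sigma))$, together with all vectors within Hamming distance 2 of a minimal implicant of $f$.

Call a formula *economical* if it agrees with $f$ on every test vector and either is read-twice or has size at most $S$. An economical formula may contain negations. The next two sections show that one can exist only if the instance is positive.

## 5 Extracting a μ-formula

In the formula of Lemma 5, each core variable spends one occurrence on the edges. We now show that this cannot be avoided. The purpose of $Y$ and $Z$ is to supply a single leaf common to the positive witnesses of all the records. A negative witness through that leaf can meet these witnesses nowhere else.

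**Lemma 6** *If there is an economical formula, then there is a monotone μ-formula $g$ over the core variables such that*

1. *$V(a)$ is a positive witness of $g$ for every record $a$, and*
2. *$g(V(E(\sigma)))=0$ for every selection $\sigma$.*

*Proof.* Let $F$ be economical. Every vector at which we use the value of $F$ below is a test vector.

For each record $a$, fix a positive witness $P_a$ of $F$ at $Z\cup V(a)$. By Lemma 1(3), it contains a positive leaf of every variable in $Z\cup V(a)$. Fix also a negative witness $Q_0$ at $\{Y\}$. It contains a positive leaf of every variable in $Z$.

*Step 1: at most one variable of $Z\cup\{Y\}$ has fewer than two positive leaves.*

If two variables of $Z$ each had only one positive leaf, then $P_a$ and $Q_0$ would share both leaves, contrary to Lemma 1(2). The same argument applies to $Y$ and any $z\in Z$. Both are sensitive at $\{Y,z\}$, where they and $F$ are 1. Both are also sensitive at $(Z-\{z\})\cup V(a)$, where they and $F$ are 0.

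Each of these variables has at least one leaf, so together they have at least $2|Z|+1$ leaves. It follows that at most $2N$ variables of $Z$ have three or more leaves. This is by counting if $F$ has size at most $S$, and is trivial if $F$ is read-twice.

*Step 2: some leaf belongs to every $P_a$.*

Discard from $Z$ the variables with three or more leaves. For each record $a$, discard also the variable of the single leaf in $P_a\cap Q_0$. At most $2N+5m$ variables are discarded, so some $z\in Z$ remains.

The variable $z$ has a leaf in $Q_0$, and this leaf is in no $P_a$. Every $P_a$ contains a positive leaf of $z$, and $z$ has at most two leaves. Hence its other leaf $\zeta$ belongs to every $P_a$, and is the only leaf of $z$ in $P_a$.

*Step 3: every core variable has a positive leaf that belongs to no $P_a$.*

Let $u$ be a core variable. Choose an edge $\{u,u'\}$ and, by Lemma 3, a record $b$ with $u'\in V(b)$. Then $u\notin V(b)$. Put

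$$x=(Z-\{z\})\cup V(b).$$

We have $F(x)=0$ and $F(x\cup\{u\})=1$. Hence a negative witness $Q$ at $x$ contains a positive leaf of $u$.

Every leaf of $P_b$ other than $\zeta$ is still true at $x$. The leaf common to $Q$ and $P_b$ must therefore be $\zeta$. Since $\zeta$ lies in every $P_a$, Lemma 1(2) gives $Q\cap P_a=\{\zeta\}$ for every record $a$. Thus the positive leaf of $u$ found in $Q$ belongs to no $P_a$. Call it the *spare leaf* of $u$.

*Step 4: the formula $g$.*

Each core variable lies in some $V(a)$, so it has a positive leaf in $P_a$ as well as its spare leaf. It has no third leaf. This is clear if $F$ is read-twice. If $F$ has size at most $S$, then these $2N$ leaves and the $2|Z|+1$ leaves of Step 1 already account for all of $F$.

In $F$, set $Y$ to 0, set all variables of $Z$ to 1, and replace each spare leaf by 0. Eliminating constants gives a monotone μ-formula $g$. Replacing a leaf by 0 cannot increase the value of a formula, so

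$$g(x)\le F(Z\cup x)$$

for every set $x$ of core variables. This proves the second assertion.

For a record $a$, the witness $P_a$ contains no spare leaf, so $g(V(a))=1$. By the displayed inequality, removing any variable from $V(a)$ makes $g$ equal to 0. A positive witness of $g$ at $V(a)$ therefore consists of exactly the variables of $V(a)$. Q.E.D.

## 6 Read-twice formulas and formula size

Let $g$ be as in Lemma 6. Every core variable lies in some $V(a)$, so it labels exactly one leaf of $g$, and we identify the two.

Let $Q$ be a negative witness of $g$. By Lemma 1(2), it meets each $V(a)$ exactly once. Applying Lemma 4 to the weights $q(e)=|Q\cap V(\{e\})|$, we find that $Q$ has one of two forms. Either it consists of one variable from the block of each value of a single group, or it is a line.

**Lemma 7** *In each grid, the lines that are negative witnesses of $g$ are all rows or all columns.*

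*Proof.* Consider the lowest common ancestor in $g$ of the nine cells. Its two children divide the cells into nonempty sets $U$ and $U'$.

The graph that joins two cells when they lie on a common diagonal is connected. Hence some diagonal meets both $U$ and $U'$. That diagonal is contained in a record, and so in a positive witness. By Lemma 1(4), the common ancestor is labelled AND, and no negative witness meets both $U$ and $U'$.

Suppose a row and a column are both negative witnesses. They share a cell, so they lie in the same part, say $U$. Then $U'$ is contained in the remaining $2\times2$ array, which contains no line. But a cell of $U'$ belongs to some negative witness, and this witness must be a line contained in $U'$. This is a contradiction. Q.E.D.

**Lemma 8** *If there is an economical formula, then the instance is positive.*

*Proof.* Take $g$ from Lemma 6. Set $w_t=1$ if the negative witnesses of $g$ in grid $t$ are columns, and $w_t=0$ if they are rows. Suppose that $w$ admits a selection $\sigma$.

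In each grid $t$, the set $E(\sigma)$ contains the line of the literal of $w_t$ that is true under $w$. Indeed, that is the only literal of $w_t$ which an option of $\sigma$ can require, so rule 3 excludes no cell of its line. This line is a row when the negative witnesses in the grid are columns, and a column when they are rows. In either case it meets all of them.

The set $E(\sigma)$ also contains a value from every group. Hence $V(E(\sigma))$ meets every negative witness of $g$, and $g(V(E(\sigma)))=1$ by Lemma 1(1). This contradicts Lemma 6. So $w$ admits no selection. Q.E.D.

We can now prove the main result.

**Theorem 9** *READ-TWICE, MONOTONE READ-2, FORMULA SIZE and MONOTONE FORMULA SIZE are $\Sigma_2^p$-complete under polynomial time many-one reductions.*

*Proof.* Given an instance of the selection problem, construct $f$ and $S$. If the instance is positive, the formula of Lemma 5 shows that all four answers are yes. If any of the four answers is yes, there is an economical formula, and the instance is positive by Lemma 8. Hardness follows from Lemma 2, and membership in $\Sigma_2^p$ was noted in Section 1.4. Q.E.D.

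A monotone DNF formula is a special case of a formula. So the minimum equivalent expression problem, for arbitrary formulas over AND, OR and NOT with size measured by occurrences of variables, is also $\Sigma_2^p$-complete under many-one reductions.

## 7 More than two occurrences

The next lemma raises the number of occurrences needed by exactly one.

**Lemma 10** *Let $h$ be a monotone function of $X_1,\dots,X_n$ that is 0 on every vector with at most one 1. Let $k\ge1$ and $M=2^{k+1}n^2+1$. Using $M$ disjoint copies of the variables and new variables $Y_1,\dots,Y_n$, define*

$$h^+=\bigvee_{c=1}^{M}h(X_1^c,\dots,X_n^c)\ \vee\ \bigvee_{i=1}^{n}\Big(Y_i\wedge\bigvee_{c=1}^{M}X_i^c\Big).$$

*Then $h$ has a monotone read-$k$ formula if and only if $h^+$ has a monotone read-$(k+1)$ formula.*

*Proof.* The forward direction is read off from the definition. Conversely, let $F$ be a monotone read-$(k+1)$ formula for $h^+$. For each $i$ and $c$, fix a positive witness $P_{i,c}$ at $\{Y_i,X_i^c\}$. It contains leaves of both of these variables and of no others.

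Say that $c$ and $c'$ are *$i$-equivalent* if $P_{i,c}$ and $P_{i,c'}$ contain the same leaves of $Y_i$. For each $i$ there are at most $2^{k+1}$ classes, so at most $2^{k+1}n$ indices lie in classes of size at most $n$. By the choice of $M$, some $c$ lies in a class of size greater than $n$ for every $i$. Choose distinct indices $c_1,\dots,c_n$, all different from $c$, with $c_i$ being $i$-equivalent to $c$.

Fix $i$ and a leaf of $X_i^c$ in $P_{i,c}$. Let $T_i$ be the largest subformula that contains this leaf and contains no leaf of $Y_i$ belonging to $P_{i,c}$. Then $T_i$ is not all of $F$, and its sibling contains such a leaf of $Y_i$. By Lemma 1(4), the parent of $T_i$ is labelled AND.

That leaf of $Y_i$ also belongs to $P_{i,c_i}$, so $P_{i,c_i}$ contains a positive witness of $T_i$. By $i$-equivalence this witness has no leaf of $Y_i$, and so consists of leaves of $X_i^{c_i}$. Hence setting $X_i^{c_i}$ to 1 makes $T_i$ identically 1.

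Now set $X_i^{c_i}$ to 1 for every $i$, and set all other variables outside copy $c$ to 0. Every other copy receives at most one 1, so the restricted function is $h(X_1^c,\dots,X_n^c)$. Replacing each $T_i$ by 1 removes at least one leaf of each $X_i^c$. The result is a monotone read-$k$ formula for $h$. Q.E.D.

**Theorem 11** *For every fixed $k\ge2$, MONOTONE READ-$k$ is $\Sigma_2^p$-complete.*

*Proof.* The target of Section 4 is 0 on all vectors with at most one 1, and the passage from $h$ to $h^+$ preserves this property. For fixed $k$, a monotone DNF formula for $h^+$ can be computed in polynomial time from one for $h$. Apply Lemma 10 a total of $k-2$ times. Q.E.D.

By duality, Theorems 9 and 11 also hold when the input is a monotone formula in conjunctive normal form.

## 8 No combination of the queries suffices

Subset and superset queries can answer NP-hard questions, so NP-hardness of recognition would not by itself rule out an algorithm that uses them. Hardness for $\Sigma_2^p$ does.

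**Theorem 12** *Suppose a polynomial time algorithm exactly identifies read-twice formulas using membership, equivalence, subset, superset, necessity, relevant possibility and relevant accompaniment queries. Then the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$. This holds even if the target is known to be monotone. The same conclusion follows from such an algorithm for monotone read-$k$ formulas, for any fixed $k\ge2$.*

*Proof.* Let $f$ be given as a monotone DNF formula. Deleting the terms that contain other terms leaves the list of its minimal implicants. From this list, membership queries and queries to Valiant's three oracles can be answered in polynomial time. Equivalence, subset and superset queries can be answered, with counterexamples, using an NP oracle.

Run the algorithm with these answers, stopping it if it exceeds its time bound. Accept if it outputs a formula of the required class that is equivalent to $f$. One more call to the NP oracle checks the equivalence.

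This procedure accepts exactly when $f$ has a formula in the class. For an algorithm guaranteed only on monotone targets, it is still correct on the functions of Section 4, by Lemma 5. By Theorem 9 or Theorem 11, we obtain $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$. Q.E.D.

For a randomized algorithm with bounded error, the same proof gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The test vectors yield a corresponding result for approximate identification.

**Theorem 13** *If $\mathrm{NP}\ne\mathrm{RP}$, no polynomial time algorithm pac-identifies read-twice formulas using random examples, membership queries and Valiant's three oracles. This holds even if the target is known to be monotone.*

*Proof.* Take an instance of the selection problem with $s=1$, and construct $f$. There are only $|K_1|$ selections, so the set $T$ of test vectors can be listed in polynomial time. Run the supposed algorithm, within its time bound, on the uniform distribution on $T$, with $\epsilon=1/(|T|+1)$ and $\delta=1/3$. Answer its queries from the list of minimal implicants. Accept if it outputs a read-twice formula that agrees with $f$ on $T$.

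If the instance is positive, then $f$ is a legal target by Lemma 5, and we accept with probability at least $2/3$. If we accept, the output is economical, so the instance is positive by Lemma 8. By Lemma 2, $\mathrm{NP}=\mathrm{RP}$. Q.E.D.

## 9 Comments

Theorems 12 and 13 concern identification in the sense of [2], where the output must belong to the class. Our targets have short monotone DNF formulas, and the difficulty lies in finding a read-twice representation. We have not settled whether general read-twice formulas can be learned in polynomial time when the output may be any circuit.

Three other questions remain. Does Theorem 11 hold for $k\ge3$ when negations are allowed? Does Theorem 9 hold for formulas with exclusive-or gates, where Lemma 1(2) is not available? Is it $\Sigma_2^p$-hard to approximate formula size within some constant factor?
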